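\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The Constrained Multi-Armed Bandit, One State at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A multi-armed bandit with $W$ linking constraints is known to have an optimal policy that randomizes over $W+1$ priority rules. The rules can be taken to be adjacent when $W=1$, but not in general when $W=2$. This paper shows that, for every $W$, they can be chosen so that each is obtained from its predecessor by moving a single state back by at most $W$ places, and so that all of them rank the states of each bandit identically. Neither the number of rules nor the number of places can be reduced. With linear utility, such a policy is computed exactly in polynomial time. The existence result also covers linear utility with countably many states, and exponential utility when the transition rates do not vary with the type of reward.
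\end{abstract}

\section{Introduction}

In the \emph{multi-armed bandit}, several Markov chains (bandits) compete for the attention of one decision maker. At each epoch exactly one of them is played. That one earns a reward and makes a transition while the others stand still. A \emph{labeling} ranks all states of all bandits, and the \emph{priority rule} keyed to it always plays the bandit whose current state is ranked first. Gittins and Jones \cite{GJ} proved that some priority rule maximizes expected discounted income.

Denardo, Feinberg and Rothblum \cite{DFR} added $W$ constraints, each a lower bound on the expectation of another type of reward. For linear utility they proved that an initial randomization over $W+1$ priority rules is optimal, and they found one by column generation. They also asked how closely the rules can be made to resemble each other. The question is prompted by a theorem of Feinberg and Rothblum \cite{FR}: a transient Markov decision problem with $W$ constraints is solved by randomizing over $W+1$ deterministic policies, with consecutive policies differing at one state. For a bandit problem, the policies that theorem supplies need not be priority rules. It is shown in \cite{DFR} that with one constraint the two labelings can be taken to be \emph{adjacent}, meaning that they differ by an exchange of two consecutive labels. It is also shown there, by example, that adjacency can be unattainable with two constraints.

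Randomization over priority rules has been studied in related models. Federgruen and Groenevelt \cite{FG} treated multiclass queues. Bertsimas, Paschalidis and Tsitsiklis \cite{BPT} showed that average-cost branching bandits with $W$ side constraints are solved by $W+1$ priority rules that can be found in polynomial time. Aminian, Manshadi and Niazadeh \cite{AMN} recently gave an exact polynomial-time algorithm for Markovian search with several affine constraints, based on a Carath\'eodory decomposition into index policies. Thus, polynomial-time computation of \emph{some} optimal randomization is not new. To our knowledge, however, no counterpart of the adjacency theorem has been available for $W\ge 2$.

This paper provides one for every $W$. It is shown that the $W+1$ rules can be chosen with these features:
\begin{itemize}
\item Each labeling is obtained from its predecessor by moving one state back by at most $W$ places, and no state is moved twice.
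\item All of the labelings rank the states of each bandit in the same order. Only the interleaving of the bandits is random.
\item All but $2W$ of the states keep their labels throughout.
\end{itemize}
For $W=1$ this is the adjacency theorem of \cite{DFR}. The result is stated in Section 2 and proved in Sections 3--5. Section 6 computes such a policy in polynomial time, with $W$ as part of the input. Section 7 shows that ``$W$ places'' is best possible for each $W$, and Section 8 allows countably many states.

The method is to give the states fractional labels, to round all of them with one uniform random variable, and to select the labels by a fixed-point argument. Several ingredients are borrowed. The rounding is interpolation on Freudenthal's triangulation \cite{Fr}, as in the Lov\'asz extension \cite{Lo}. For linear utility, the conservation laws are those of Bertsimas and Ni\~no-Mora \cite{BN}, which rest on the extended polymatroids of \cite{BGT}. Section 6 views a priority rule through the worst label on each bandit's path, in the manner of Weber \cite{We} and of Kaspi and Mandelbaum \cite{KM}. That view leads to Border's inequalities for auctions \cite{Bo}. For auctions, an analog of the second feature above is due to Manelli and Vincent \cite{MV}; see also Cai, Daskalakis and Weinberg \cite{CDW}. The use of ellipsoids to approximate fixed points of nonexpansive maps is due to Sikorski and his coauthors; see \cite{BST}.

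\section{The model}

The model is that of \cite{DFR}. There are $K$ bandits. Bandit $k$ has a finite set $N_k$ of states, these sets are disjoint, and their union $N$ has $n$ elements. State $i$ belongs to bandit $b(i)$. The states are numbered bandit by bandit, so that $b(i)<b(j)$ implies $i<j$. A \emph{multi-state} $s$ specifies a state $s_k$ of each bandit $k$.

\subsection{Rewards, rates and a hypothesis}

Playing bandit $k$ in state $i$ earns a \emph{type-$w$ reward} $r_w(i)$ for $w=0,\dots,W$ and moves that bandit to $j\in N_k$ at \emph{rate} $q(i,j)$. These rates form a matrix $q^k$, and $q$ denotes the block-diagonal matrix with blocks $q^1,\dots,q^K$. A square matrix is \emph{transient} if its powers tend to zero.

\medskip\noindent
{\bf Hypothesis C.} Each $q^k$ is nonnegative and transient, and one of the following holds:
\begin{itemize}
\item[] (RN) Each $q^k$ is substochastic.
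\item[] (RA) $r_w(i)\le 0$ for all $w$ and $i$.
\item[] (RS) $r_w(i)\ge 0$ for all $w$ and $i$.
\end{itemize}

Hypothesis RN describes linear utility. The rates are then probabilities, and $1-\sum_j q(i,j)$ is the probability that a play in state $i$ terminates the entire process. Discounting is a special case. Hypotheses RA and RS describe risk-averse and risk-seeking exponential utility, where a row of $q$ can sum to more than $1$. The rates are common to all types of reward. With exponential utility this is a real restriction. It is met, for instance, when the types differ only in their terminal payoffs.

\subsection{The constrained problem}

A stationary nonrandomized policy $\delta$ selects a bandit $\delta(s)$ for each multi-state $s$. Its matrix $Q^\delta$ of transition rates between multi-states is nonnegative and transient \cite[Proposition 2.2]{DFR}. Let the row vector $\mu=\mu^1\times\dots\times\mu^K$ be the distribution of the initial multi-state. It is concentrated on a given multi-state $\hat s$, except in the perturbed model of Sections 5 and 6. Set
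\[
\xi^\delta=\mu(I-Q^\delta)^{-1},\qquad
x^\delta(i)=\sum_{s:\ s_{\delta(s)}=i}\xi^\delta(s).
\]
The expected type-$w$ utility of $\delta$ is $r_w\cdot x^\delta$. Under Hypothesis RN, $x^\delta(i)$ is the expected number of plays in state $i$.

Let $X$ be the convex hull of the vectors $x^\delta$. Randomized and history-remembering policies produce no vectors outside $X$, because for every reward vector some stationary nonrandomized policy is optimal \cite{Ve}. The constrained problem is therefore:

\medskip\noindent
{\bf Program 1.} Maximize $r_0\cdot x$, subject to $x\in X$ and $r_w\cdot x\ge C_w$ for $w=1,\dots,W$.

\subsection{Ladders}

A \emph{labeling} is a bijection $L:N\to\{1,\dots,n\}$. The priority rule keyed to $L$ plays the current state whose label is lowest, and $x^L$ denotes its vector $x^\delta$. To \emph{demote} a state by $c\ge0$ places is to move it behind the $c$ states that immediately follow it, without changing the relative order of the other states. A sequence $L_0,\dots,L_J$ of labelings with $J\le W$ is called a \emph{ladder} if:
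\begin{itemize}
\item[(a)] each $L_j$ with $j\ge1$ is obtained from $L_{j-1}$ by demoting one state by at most $W$ places, and no state is demoted twice;
\item[(b)] the states of each bandit have the same relative order in every $L_j$;
\item[(c)] all but at most $2W$ states have the same label in every $L_j$.
\end{itemize}
The ladder \emph{supports} each convex combination of $x^{L_0},\dots,x^{L_J}$. Such a vector is attained by an initial randomization over the ladder's priority rules. The main result is:

\begin{theorem}\label{main}
Suppose Hypothesis C holds.
\begin{itemize}
\item[(i)] If Program 1 is feasible, some ladder supports an optimal solution.
\item[(ii)] Under Hypothesis RN, with rational data, one can decide whether Program 1 is feasible and, if so, compute such a ladder and its optimal weights exactly, in time polynomial in the number of bits in $q,r_0,\dots,r_W,C_1,\dots,C_W$.
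\end{itemize}
\end{theorem}

\section{Fractional labels}

This section shows how one real vector can encode a ladder together with its weights.

\subsection{Rounding}

For $d\in\mathbb Z^N$, let $L[d]$ be the labeling that sorts the states by increasing $d_i$ and breaks ties by state number. For $t\in\mathbb R^N$, let $\fl{t+u}$ be the vector with entries $\fl{t_i+u}$, and define
\begin{equation}\label{round}
x(t)=\int_0^1 x^{L[\fl{t+u}]}\,du .
\end{equation}
For each $t$ and almost every $u$, the integrand is constant on a neighborhood of $t$. Hence $x(t)$ is continuous in $t$.

List the states as $i_1,\dots,i_n$ so that the fractional parts $f_j$ of $t_{i_j}$ satisfy $f_1\ge\dots\ge f_n$. Set $f_0=1$, $f_{n+1}=0$ and $d^0=\fl t$, and obtain $d^j$ from $d^{j-1}$ by adding $1$ to entry $i_j$. Since $\fl{t+u}=d^j$ for $1-f_j\le u<1-f_{j+1}$,
\begin{equation}\label{simplex}
t=\sum_{j=0}^n(f_j-f_{j+1})\,d^j,\qquad
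x(t)=\sum_{j=0}^n(f_j-f_{j+1})\,x^{L[d^j]} .
\end{equation}
In particular, $x(\cdot)$ is affine on the simplex with vertices $d^0,\dots,d^n$. These simplices are called \emph{cells}.

\subsection{Illustration}

The counterexample to adjacency in \cite{DFR} has three bandits, with single states $a$, $b$ and $c$. Optimality requires that they be ranked first with probabilities $0.6$, $0.3$ and $0.1$. The vector $t=(0.4,\,0.1,\,0)$ accomplishes this by demoting $a$ and then $b$:
\begin{center}
\begin{tabular}{cccc}
$u$ & $[0,0.6)$ & $[0.6,0.9)$ & $[0.9,1)$\\ \hline
$\fl{t+u}$ & $(0,0,0)$ & $(1,0,0)$ & $(1,1,0)$\\
ranking & $a,b,c$ & $b,c,a$ & $c,a,b$
\end{tabular}
\end{center}

\subsection{Chains and anchors}

Throughout, $\subset$ denotes strict inclusion. A \emph{chain} $\cC$ is a family of nonempty sets $N=S_1\supset S_2\supset\dots\supset S_m$. With $S_{m+1}=\emptyset$, its \emph{blocks} are the sets $B_l=S_l\setminus S_{l+1}$. A vector $t$ is \emph{anchored} to $\cC$ if each block contains a state $i$ for which $t_i$ is an integer, and if $t_j\ge t_i+1$ whenever $j$ lies in a later block than $i$.

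\begin{prop}\label{ladder}
If $t$ is anchored to a chain with $m\ge n-W$ blocks, some ladder supports $x(t)$.
\end{prop}

\begin{proof}
Write $i\prec i'$ if $(t_i,i)$ is lexicographically smaller than $(t_{i'},i')$. In the list $i_1,\dots,i_n$, arrange states with equal fractional parts in decreasing order of $\prec$. The number $J$ of noninteger entries of $t$ is at most $n-m\le W$, and only $d^0,\dots,d^J$ can have positive weight in \eqref{simplex}.

If $i\prec i'$, then $d^j_i\le d^j_{i'}$ for every $j$. This is clear if $\fl{t_i}<\fl{t_{i'}}$, and otherwise $i'$ is listed before $i$. If $i'$ lies in a later block than $i$, then $d^j_i<d^j_{i'}$ for every $j$. This is clear if $\fl{t_{i'}}\ge\fl{t_i}+2$. Otherwise $\fl{t_{i'}}=\fl{t_i}+1$, and again $i'$ is listed before $i$.

Let $L_j$ sort the states by $d^j_i$, then by $b(i)$, and then by $\prec$. The labelings $L_j$ and $L[d^j]$ agree on every pair of states from different bandits, so they determine the same priority rule. Each $L_j$ orders the states of a bandit by $\prec$, which proves (b).

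Passing from $d^{j-1}$ to $d^j$ raises the sorting key of $i_j$ and of no other state, so it demotes $i_j$. Each block occupies the same interval of labels in every $L_j$. Since $\sum_l(|B_l|-1)=n-m\le W$, no block has more than $W+1$ states, and the blocks that are not singletons have at most $2W$ states in all. This proves (a) and (c).
\end{proof}

\section{Conservation laws}

The arguments in this section will be applied to two different systems, so they are presented abstractly. A labeling \emph{defers} a set $S$ if the members of $S$ have the $|S|$ highest labels. A \emph{conservation system} on a numbered set $N$ of $n$ elements consists of a vector $x^L\in\mathbb R^N$ for each labeling $L$ and, for each nonempty $S\subseteq N$, a number $\beta(S)$ and a vector $A^S$ that vanishes outside $S$, such that
\begin{equation}\label{law}
A^S\cdot x^L=\beta(S)\qquad\mbox{whenever $L$ defers $S$.}
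\end{equation}
The function $x(t)$ is again defined by \eqref{round}.

\subsection{Signed chains}

A set $S$ \emph{fits} the chain $\cC$ if $S_{l+1}\subset S\subseteq S_l$ for some $l$. Let $P(\cC)$ be the set of vectors $x$ for which
\[
A^S\cdot x\ge\beta(S)\quad\mbox{for each $S$ that fits $\cC$, with equality if $S\in\cC$.}
\]
The chain is \emph{signed} if there are numbers $\sigma_l\in\{-1,+1\}$ such that
\[
\sigma_l A^S(i)>0\qquad\mbox{whenever } S_{l+1}\subset S\subseteq S_l\ \mbox{ and }\ i\in S\cap B_l .
\]
Negative signs will be needed only for exponential utility.

\subsection{A key result}

Every vector in $P(\cC)$ can be produced by rounding, as is shown next.

\begin{prop}\label{onto}
Let $\cC$ be a signed chain, and let $x\in P(\cC)$. Then $x=x(t)$ for some $t\in[0,4n^2]^N$ that is anchored to $\cC$.
\end{prop}

\begin{proof}
Designate one element of each block as its anchor. Let $\Omega$ be the box in which $t_i=3nl$ for the anchor $i$ of $B_l$ and $|t_i-3nl|\le n$ for the other elements of $B_l$. Every $t\in\Omega$ lies in $[0,4n^2]^N$ and is anchored to $\cC$. Define
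\[
\Phi_i(t)=\sigma_l\,[x(t)-x]_i\qquad\mbox{for } i\in B_l .
\]
The map that sends $t$ to the point of $\Omega$ nearest to $t+\Phi(t)$ is continuous. By Brouwer's theorem it has a fixed point $t$. Write $\Phi=\Phi(t)$. Each $i\in B_l$ other than the anchor satisfies
\begin{equation}\label{ends}
\Phi_i>0\ \Rightarrow\ t_i=3nl+n,\qquad \Phi_i<0\ \Rightarrow\ t_i=3nl-n .
\end{equation}

Suppose that $\Phi\ne0$, and let $B_l$ be the last block on which $\Phi$ is not identically zero. Call a nonempty set $E\subseteq B_l$ \emph{detached} if $t_i\ge t_j+1$ for all $i\in E$ and $j\in B_l\setminus E$. In that case every labeling in \eqref{round} defers $S=E\cup S_{l+1}$, so that $A^S\cdot x(t)=\beta(S)$. Since $\Phi$ vanishes on $S_{l+1}$,
\begin{equation}\label{detached}
\sum_{i\in E}|A^S(i)|\,\Phi_i=A^S\cdot[x(t)-x]=\beta(S)-A^S\cdot x\le0 .
\end{equation}
The set $E=B_l$ is detached, and for it \eqref{detached} is an equation. Hence $\Phi$ takes both signs on $B_l$.

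Let $t^+$ be the smallest $t_i$ with $i\in B_l$ and $\Phi_i>0$, and let $t^-$ be the largest $t_j$ with $j\in B_l$ and $\Phi_j<0$. The block has only one anchor, so \eqref{ends} gives $t^+-t^-\ge n$. The block has at most $n$ elements, so some open interval of length $1$ between $t^-$ and $t^+$ contains no $t_i$ with $i\in B_l$. The elements of $B_l$ above that interval form a detached set on which $\Phi$ is nonnegative and not identically zero. This contradicts \eqref{detached}. Thus $\Phi=0$, and $x(t)=x$.
\end{proof}

\subsection{Lengthening the chain}

Proposition \ref{ladder} calls for a chain with many blocks. The next result supplies one.

\begin{prop}\label{long}
Let $\cC$ be a signed chain, and let $x\in P(\cC)$. Some $t$ that is anchored to a chain with at least $n-W$ blocks has $r_0\cdot x(t)\ge r_0\cdot x$ and $r_w\cdot x(t)=r_w\cdot x$ for $w=1,\dots,W$.
\end{prop}

\begin{proof}
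Suppose $\cC$ has $m<n-W$ blocks. Some $v\ne0$ is orthogonal to $A^{S_1},\dots,A^{S_m}$ and to $r_1,\dots,r_W$. Choose its sign so that $r_0\cdot v\ge0$. By Proposition \ref{onto}, the polyhedron $P(\cC)$ is bounded, so there is a largest $\kappa\ge0$ with $x'=x+\kappa v\in P(\cC)$. Some set $S$ that fits $\cC$ has $A^S\cdot x'=\beta(S)$ and $A^S\cdot v<0$. The latter inequality shows that $S\notin\cC$.

Inserting $S$ splits one block in two and produces a chain $\cC'$. Each set that fits $\cC'$ fits $\cC$. Hence $x'\in P(\cC')$, and $\cC'$ is signed, with both new blocks inheriting the sign of the old one. Repeat this step until there are at least $n-W$ blocks, and then apply Proposition \ref{onto}.
\end{proof}

If each $A^S$ is positive on $S$, every chain is signed. This is the case for the base of an extended polymatroid \cite{BN,BGT}. By treating each element as a bandit of its own, one obtains properties (a) and (c) for any linear program with $W$ side constraints over such a base.

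\section{Optimization with constraints}

This section proves part (i) of Theorem \ref{main}.

\subsection{The bandit as a conservation system}

For nonempty $S\subseteq N$, let $h_S$ be the vector that equals $1$ on $S$ and satisfies $h_S=qh_S$ outside $S$. It exists and is unique because principal submatrices of $q$ are transient. Set
\[
A^S=(I-q)h_S,\qquad H_S(s)=\prod_{k}h_S(s_k),\qquad \beta(S)=\mu H_S .
\]
The vector $A^S$ vanishes outside $S$. If $\delta(s)=k$, entry $s$ of $(I-Q^\delta)H_S$ equals $A^S(s_k)\prod_{p\ne k}h_S(s_p)$. Since $\xi^\delta(I-Q^\delta)H_S=\beta(S)$,
\begin{equation}\label{slack}
A^S\cdot x^\delta-\beta(S)=\sum_s\xi^\delta(s)\,A^S(s_{\delta(s)})\Bigl[1-\prod_{p\ne\delta(s)}h_S(s_p)\Bigr].
\end{equation}
If $L$ defers $S$, its priority rule plays a state in $S$ only when all current states are in $S$. Every term on the right of \eqref{slack} is then zero, so \eqref{law} holds.

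\subsection{A perturbation}

Fix whichever of RN, RA and RS is assumed. For $0<\varepsilon<1$, the \emph{perturbed model} is obtained by these changes:
\begin{itemize}
\item Multiply $q$ by $1-\varepsilon$.
\item Let $\mu^k$ put weight $1-\varepsilon$ on $\hat s_k$ and spread weight $\varepsilon$ uniformly over $N_k$.
\item Under RA, subtract $\varepsilon$ from each $r_0(i)$. Under RS, add $\varepsilon$ to each $r_0(i)$.
\end{itemize}
Let $\eta$ bound the change that the perturbation causes in the type-$w$ utility of $\delta$, for all $w$ and all $\delta$. There are finitely many $\delta$, and each $Q^\delta$ is transient, so $\eta$ can be taken to approach $0$ with $\varepsilon$.

\medskip\noindent
{\bf Program 2.} In the perturbed model, maximize $r_0\cdot x$, subject to $x\in X$ and $r_w\cdot x\ge C_w-\eta$ for $w=1,\dots,W$.

\medskip\noindent
In the next two subsections, all symbols refer to the perturbed model.

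\subsection{Linear utility}

Under Hypothesis RN, $h_S(i)$ is the probability that bandit $b(i)$, played by itself from state $i$, visits $S$ before it terminates.

\begin{prop}\label{RN}
Suppose Hypothesis RN holds. In the perturbed model, every chain is signed and $X\subseteq P(\{N\})$. Furthermore, $A^S\cdot x^\delta=\beta(S)$ if and only if $\delta$ plays a state in $S$ only at multi-states that are contained in $S$.
\end{prop}

\begin{proof}
We have $0\le h_S\le1$, and each row of $q$ sums to at most $1-\varepsilon$. Hence $A^S\ge\varepsilon$ on $S$, and $h_S\le1-\varepsilon$ outside $S$. Also, $\xi^\delta(s)\ge\mu(s)>0$ for each $s$. The assertions now follow from \eqref{slack}.
\end{proof}

\subsection{Exponential utility}

Under RA and RS the entries of $A^S$ can have either sign. A signed chain will be extracted from the solution to an unconstrained problem.

For $v\in\mathbb R^N$ and $i\in T\subseteq N$, let $v_T(i)$ be the reward that $v$ accumulates from state $i$ until bandit $b(i)$ next visits $T$. That is, $v_T(i)=v(i)+(qg)(i)$, where $g=0$ on $T$ and $g=v+qg$ outside $T$. The total rate of that next visit is $1-A^T(i)$. These are the revised data of \cite[Section 3]{DFR}. Removing $i$ from $T$ is an elementary row operation: for each $j\in T\setminus\{i\}$ there is a number $c\ge0$ with
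\begin{equation}\label{row}
v_{T\setminus\{i\}}(j)=v_T(j)+c\,v_T(i),\qquad A^{T\setminus\{i\}}(j)=A^T(j)+c\,A^T(i).
\end{equation}
(If $q_T$ denotes the rates of next visit to $T$, then $c=q_T(j,i)/[1-q_T(i,i)]$.) For $v=A^S$, taking $g=0$ and $g=h_S-h_T$, respectively, gives
\begin{equation}\label{revised}
(A^S)_T(i)=A^S(i)\ \mbox{ if } S\subseteq T,\qquad (A^S)_T(i)=A^T(i)\ \mbox{ if } T\subseteq S .
\end{equation}

Let $R$ be a vector whose entries are all positive or all negative. The numbers $R_T(i)$ share that sign. Define the \emph{ratio} $\rho_T(i)=A^T(i)/R_T(i)$. With revised data, state $i$ is weakly preferable to state $j$ in the sense of \cite{DFR} if $R_T(i)A^T(j)\ge R_T(j)A^T(i)$, which is to say if $\rho_T(i)\le\rho_T(j)$. The index theorem of Denardo, Park and Rothblum \cite{DPR}, in the form given in \cite[Proposition 6.1]{DFR}, therefore reads:

\medskip\noindent
{\bf Index theorem.} \emph{Assign the labels $1,2,\dots,n$ in turn, each to any state that minimizes $\rho_T$ over the set $T$ of states not yet labeled. The resulting labeling $L$ has $R\cdot x^L\ge R\cdot x$ for all $x\in X$.}

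\begin{prop}\label{RS}
Suppose Hypothesis RA or RS holds. For all but finitely many $\varepsilon$, each optimal solution $x^*$ of Program 2 lies in $P(\cC)$ for some signed chain $\cC$.
\end{prop}

\begin{proof}
For $i\in S$, the number $A^S(i)$ is a rational function of $\varepsilon$ that equals $1$ at $\varepsilon=1$. Exclude the finitely many $\varepsilon$ at which one of these functions vanishes. By linear programming duality, there are $y_1,\dots,y_W\ge0$ such that $x^*$ maximizes $R\cdot x$ over $X$, where $R=r_0+\sum_{w\ge1} y_wr_w$. The perturbation of $r_0$ makes the entries of $R$ all positive or all negative.

Starting from $S_1=N$, let $\rho_l$ be the minimum of $\rho_{S_l}$, let $B_l$ be the set of states that attain it, and set $S_{l+1}=S_l\setminus B_l$. This defines a chain $\cC$. By \eqref{row}, $\rho_{T\setminus\{i\}}(j)$ is a weighted average of $\rho_T(j)$ and $\rho_T(i)$, with positive weight on the former. Removing the states of $B_l$ one at a time shows that, whenever $S_{l+1}\subset T\subseteq S_l$,
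\begin{equation}\label{ties}
\rho_T=\rho_l\ \mbox{ on } T\cap B_l,\qquad \rho_T>\rho_l\ \mbox{ on } S_{l+1}.
\end{equation}
Thus $A^T(i)=\rho_lR_T(i)$ on $T\cap B_l$. It follows that $\rho_l\ne0$ and that $\cC$ is signed.

Let $S$ fit $\cC$, and let $L$ defer $S$ and every member of $\cC$. By \eqref{ties} and the index theorem, $R\cdot x^L=R\cdot x^*$. We claim that, for small $\kappa>0$, the index theorem also applies to $L$ and the reward vector $R'=R-\kappa A^S$.

Consider a stage at which the unlabeled set $T$ has $S_{l+1}\subset T\subseteq S_l$. For small $|\kappa|$, the entries of $R'$ have the sign of $R$, and by \eqref{ties} the minimizers of the new ratio $\rho'_T$ lie in $T\cap B_l$. For $i\in T\cap B_l$,
\[
\frac1{\rho'_T(i)}=\frac1{\rho_l}-\kappa\,\frac{(A^S)_T(i)}{A^T(i)} .
\]
Since $L$ defers both $S$ and $T$, there are two cases.
\begin{itemize}
\item If $T\subseteq S$, the last fraction equals $1$ by \eqref{revised}. The states in $T\cap B_l$ remain tied.
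\item If $S\subset T$, that fraction is $0$ for $i\notin S$. If $i\in S$, then $S_{l+1}\subset S\subseteq S_l$, and the fraction is positive because $\cC$ is signed. In that event $\rho'_T(i)>\rho_l$ for small $\kappa>0$. The state that $L$ labels next lies in $B_l\setminus S$.
\end{itemize}
In both cases $L$ labels a minimizer next, which proves the claim. Hence $R'\cdot x^*\le R'\cdot x^L$, so that
\[
\kappa A^S\cdot x^*\ge\kappa A^S\cdot x^L=\kappa\beta(S).
\]
If $S\in\cC$, then $S\cap B_l$ is empty in the second case, and the argument applies to small negative $\kappa$ as well. Thus $x^*\in P(\cC)$.
\end{proof}

\subsection{Removing the perturbation}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $C_0$ be the optimal value of Program 1. Define the \emph{shortfall} of a ladder, in terms of the original data, as
\begin{equation}\label{short}
\min_\alpha\ \max_{0\le w\le W}\Bigl[C_w-\sum_j\alpha_j\,r_w\cdot x^{L_j}\Bigr],
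\end{equation}
where $\alpha$ ranges over probability vectors. A ladder supports an optimal solution if and only if its shortfall is at most $0$.

A randomization that is optimal for Program 1 is feasible for Program 2, where its value is at least $C_0-\eta$. Consequently, any ladder that supports an optimal solution of Program 2 has shortfall at most $2\eta$. Such a ladder exists for all but finitely many $\varepsilon$, by Proposition \ref{RN} or \ref{RS}, followed by Propositions \ref{long} and \ref{ladder}. Let $\varepsilon\to0$. There are finitely many ladders, so one of them has shortfall at most $0$.
\end{proof}

\section{Computation}

This section proves part (ii) of Theorem \ref{main}. Hypothesis RN is assumed, and the data are rational. The \emph{size} of a rational object is the number of bits that describe it. Sections 6.2--6.5 concern the perturbed model, and $x^*$ denotes an optimal vertex of the feasible region of Program 2.

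\subsection{Preview}

Brouwer's theorem provides no efficient way to solve $x(t)=x^*$. We shall first read from $x^*$ the order in which each bandit's states are to be ranked. The remaining task, that of interleaving the bandits, turns out to be a fixed-point problem for a nonexpansive map. Three standard facts are used; see \cite[Chapters 1, 3 and 6]{GLS}.
\begin{itemize}
\item[(F1)] A finite optimal value of a rational linear program has size bounded by a fixed polynomial in the size of the program. In particular, it is zero or is at least $2^{-\rm poly}$ in absolute value.
\item[(F2)] For rational polytopes with a known bound on the size of their vertices, linear optimization and separation are polynomially equivalent, and either one yields an optimal vertex in polynomial time.
\item[(F3)] Suppose a convex set lies in a known ball, and that each center produced by the ellipsoid method is answered by a half-space that has the center on its boundary and contains the set. The method then encloses the set in an ellipsoid of volume at most $2^{-M}$, in time polynomial in $M$, the dimension, and the sizes of the ball and the answers.
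\end{itemize}
For any reward vector, the Optimizer of \cite{DFR} finds a labeling that is optimal from every multi-state. Given any labeling $L$, the Evaluator of \cite{DFR} computes $x^L$ for any initial distribution in product form. Both take polynomial time, since they consist of Gaussian elimination within each bandit, comparisons, and products over the bandits. Hence the vertices of $X$ have polynomial size. Applying (F2) to $X$ and then to Program 2 finds $x^*$, or detects infeasibility, in polynomial time.

\subsection{Trajectories}

The \emph{trajectory} of a bandit is the sequence of states it would visit if it were played by itself until termination. The $K$ trajectories can be drawn in advance. They are independent and, with probability one, finite. For $T\subseteq N_k$, let the row vector $g^T$ count the expected visits of trajectory $k$ to each state strictly before its first visit to $T$. If there is no such visit, the entire trajectory is counted.

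\begin{prop}\label{paths}
Given a labeling $L$, let $\Lambda_p$ be the highest label on trajectory $p$, and set
\[
T_k=\{i\in N_k: L(i)>\min_{p\ne k}\Lambda_p\},
\]
with $\min\emptyset=\infty$. Under the rule keyed to $L$, termination is caused by the bandit $p$ whose $\Lambda_p$ is least. The restriction of $x^L$ to $N_k$ is $E[g^{T_k}]$.
\end{prop}

\begin{proof}
Let $\Lambda_p$ be least. Bandit $p$ always offers a label that is at most $\Lambda_p$, so no higher label is ever played. Hence no other bandit completes its trajectory, and bandit $p$ does. When the state labeled $\Lambda_p$ is played, each bandit $k\ne p$ is at a state in $T_k$. That is the first such state on its trajectory, and the bandit stays there. Trajectory $p$ never meets $T_p$. Thus every bandit $k$ is played precisely until its trajectory enters $T_k$ or ends. Finally, $T_k$ is independent of trajectory $k$.
\end{proof}

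\subsection{Layers}

Apply Propositions \ref{RN} and \ref{onto}, and then Proposition \ref{ladder} with $n$ in place of $W$. They show that $x^*=E[x^L]$ for a random labeling $L$ that ranks the states of each bandit in one fixed order. Draw $L$ independently of the trajectories. The values that $T_k$ can take are final segments of the order on $N_k$, so they are nested. Although $L$ is not known, the probabilities $\theta_k(T)=P(T_k=T)$ can be recovered from $x^*$.

Flow balance shows that entry $i$ of the row vector $\nu^T=\mu^k-g^T(I-q^k)$ is the probability that trajectory $k$ first enters $T$ at state $i$. Since $\mu^k$ is positive, $\nu^T$ is positive on $T$ and zero elsewhere.

\medskip\noindent
{\bf Peeler} (for bandit $k$).
\begin{enumerate}
\item Set $\nu=\mu^k-x^*|_{N_k}(I-q^k)$. While $\nu\ne0$, do Step 2.
\item Let $T$ be the support of $\nu$. Record $\theta_k(T)=\min_{i\in T}\nu(i)/\nu^T(i)$, and subtract $\theta_k(T)\nu^T$ from $\nu$.
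\end{enumerate}

\begin{prop}
In polynomial time, the Peeler finds each nonempty set $T$ for which $\theta_k(T)$ is positive, together with that probability.
\end{prop}

\begin{proof}
By Proposition \ref{paths}, Step 1 gives $\nu=\sum_T\theta_k(T)\nu^T$. The sets with positive weight are nested, so the support of $\nu$ is the largest of them, say $T$. Each ratio in Step 2 is at least $\theta_k(T)$, with equality at a state of $T$ that belongs to none of the smaller sets. Step 2 therefore removes exactly one term of the sum, and it is executed at most $|N_k|$ times. The recorded numbers solve a nonsingular triangular system of polynomial size, so their size is polynomial.
\end{proof}

For $i\in N_k$, set
\[
\gamma(i)=P(i\notin T_k)=1-\sum_{T\ni i}\theta_k(T).
\]
The \emph{layers} of bandit $k$ are the level sets of $\gamma$ in $N_k$, arranged by decreasing value $\gamma(D)$. Since $\gamma$ is nonincreasing along the order on $N_k$, the layers are consecutive intervals of that order. The \emph{depth} of a trajectory is the layer with smallest $\gamma$ among those it visits.

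For a layer $D$ of bandit $k$, let $\omega(D)$ be the probability that trajectory $k$ has depth $D$. It is the difference of two hitting probabilities, so it can be computed in polynomial time. It is positive, because the trajectory can start in $D$ and end at once.

\subsection{A contest between layers}

Let $\cD$ be the set of all layers, numbered bandit by bandit. Given a labeling of $\cD$, say that a layer \emph{wins} if it has the lowest label among the $K$ depths. Let $z^L(D)$ be the probability that $D$ wins under the labeling $L$ of $\cD$. For $\tau\in\mathbb R^{\cD}$, define $z(\tau)$ from the vectors $z^L$ as in \eqref{round}. Our target is the vector $z^*$ with entries $z^*(D)=\omega(D)\gamma(D)$.

\begin{prop}\label{contest}
The equation $z(\tau)=z^*$ has a solution in $[0,4n^2]^{\cD}$. If $\tau$ is any solution, and if $t_i=\tau_D$ for each layer $D$ and each $i\in D$, then $x(t)=x^*$.
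\end{prop}

\begin{proof}
For $S\subseteq\cD$, take $A^S$ to be the indicator of $S$, and take $\beta(S)$ to be the probability that all $K$ depths lie in $S$. With these choices the vectors $z^L$ form a conservation system in which every chain is signed.

Consider the random labeling of $N$ that yields $x^*$. The state with the highest label on trajectory $k$ is determined by that trajectory alone, and it lies in the trajectory's depth. Given that it is state $i$, Proposition \ref{paths} shows that bandit $k$ causes termination with probability $P(i\notin T_k)=\gamma(i)$. Hence $z^*(D)$ is the probability that the terminating bandit has depth $D$. Consequently, $\sum_{D\in S}z^*(D)\ge\beta(S)$, with equality for $S=\cD$. Proposition \ref{onto} now provides a solution.

Let $\tau$ be any solution. Denote by $D_p$ the depth of trajectory $p$, let $U$ be an independent uniform variable on $[0,1)$, and set
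\[
\psi_k(c)=P\bigl[(\fl{c+U},k)<(\fl{\tau_{D_p}+U},p)\ \mbox{ for all } p\ne k\bigr],
\]
where pairs are compared lexicographically. For a layer $D$ of bandit $k$, entry $D$ of $z(\tau)$ is $\omega(D)\psi_k(\tau_D)$. Thus $\psi_k(\tau_D)=\gamma(D)$. Since $\psi_k$ is nonincreasing, $\tau$ increases strictly along the layers of each bandit. The largest value of $t$ on trajectory $p$ is therefore $\tau_{D_p}$.

It follows that, under the random labeling $L[\fl{t+U}]$, each $i\in N_k$ lies outside $T_k$ with probability $\psi_k(t_i)=\gamma(i)$. The values of $T_k$ have the form $\{i\in N_k:t_i\ge c\}$, so they are nested. Any random set with nested values and with exclusion probabilities $\gamma(i)$ has the distribution of $\{i:\gamma(i)<U\}$. Hence $T_k$ again has distribution $\theta_k$, and Proposition \ref{paths} gives $x(t)=x^*$.
\end{proof}

The advantage of the contest is that demoting one layer can only help the others. That property is exploited in:

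\begin{prop}\label{solve}
An exact solution of $z(\tau)=z^*$ can be computed in polynomial time.
\end{prop}

\begin{proof}
Consider a cell with vertices $d^0,\dots,d^{|\cD|}$. By \eqref{simplex}, the linear part $G$ of $z(\cdot)$ on this cell has $z^{L[d^j]}-z^{L[d^{j-1}]}$ as its column for the layer that is demoted at step $j$. The off-diagonal entries of $G$ are nonnegative, and its diagonal entries are at least $-1$. Each column sums to $0$, because each $z^L$ sums to $1$. Each row sums to $0$, because the sum of the columns telescopes and $L[d^{|\cD|}]=L[d^0]$. Thus $I+G$ is doubly stochastic, and its Euclidean operator norm is at most $1$.

A line segment is covered by finitely many cells, so the map $\tau\mapsto\tau+z(\tau)$ is nonexpansive. Fix a solution $\tau^*\in[0,4n^2]^{\cD}$. For any $\tau$, the residual $\phi=z(\tau)-z^*$ satisfies $\|\tau+\phi-\tau^*\|\le\|\tau-\tau^*\|$. Squaring gives
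\begin{equation}\label{cut}
\phi\cdot(\tau^*-\tau)\ge\tfrac12\|\phi\|^2 .
\end{equation}

The vectors $z^L$ and $z^*$ have polynomial size. By (F1), one can specify a number $\zeta>0$ of polynomial size with this property: if the convex hull of at most $n+1$ of the vectors $z^L$ comes within $\zeta$ of $z^*$ in the maximum norm, it contains $z^*$.

Run the ellipsoid method, starting from a ball that contains all points within $\zeta$ of $[0,4n^2]^{\cD}$. At each center $\tau$, compute $\phi$ from \eqref{simplex}, and stop if $\|\phi\|\le\zeta$. Otherwise answer with the half-space $\{v:\phi\cdot(v-\tau)\ge0\}$. By \eqref{cut}, this half-space contains the ball of radius $\zeta/2$ about $\tau^*$. That ball has volume at least $2^{-\rm poly}$, so (F3) shows that the method stops in polynomial time.

Let $d^0,\dots,d^{|\cD|}$ be the vertices of a cell that contains the final center. By the choice of $\zeta$, some probability vector $\alpha$ has $z^*=\sum_j\alpha_jz^{L[d^j]}$, and linear programming finds one. Since $z(\cdot)$ is affine on the cell, $\sum_j\alpha_jd^j$ is an exact solution.
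\end{proof}

\subsection{Finding the blocks}

Propositions \ref{contest} and \ref{solve} produce a vector $t$ with $x(t)=x^*$. It remains to anchor that vector to a long chain.

\begin{prop}\label{blocks}
Given $t$ with $x(t)=x^*$, one can compute in polynomial time a chain with at least $n-W$ blocks and a vector $t'$ that is anchored to it and has $x(t')=x^*$.
\end{prop}

\begin{proof}
Let $\mathcal L$ consist of the labelings that have positive weight in \eqref{simplex}. For $i\ne j$, draw an arc from $i$ to $j$ if the rule keyed to some $L\in\mathcal L$ plays $i$ at a multi-state that contains $j$. A given $L$ does so exactly when $b(i)\ne b(j)$, $L(i)<L(j)$, and each bandit other than $b(i)$ has a label above $L(i)$. The graph is therefore easy to build. By Proposition \ref{RN}, $A^S\cdot x^*=\beta(S)$ if and only if no arc leaves $S$.

Let $B_1,\dots,B_m$ be the strongly connected components, arranged so that no arc leads to an earlier component. They are the blocks of a chain $\cC$. No arc leaves a member of $\cC$. Any other set $S$ that fits $\cC$ splits a component, so it has $A^S\cdot x^*>\beta(S)$.

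Suppose $m<n-W$, and let $v\ne0$ be orthogonal to $A^{S_1},\dots,A^{S_m},r_1,\dots,r_W$. For small $\kappa>0$, both of $x^*\pm\kappa v$ lie in $P(\cC)$, which is contained in $X$ by Proposition \ref{onto}. Both are feasible for Program 2, contrary to the fact that $x^*$ is a vertex. Hence $m\ge n-W$.

Choose an integer $M\ge1+\max_it_i-\min_it_i$. For $i\in B_l$, set
\[
t''_i=t_i+lM,\qquad t'_i=t''_i-\min_{j\in B_l}t_j .
\]
The vector $t'$ is anchored to $\cC$, and every labeling obtained by rounding $t'$ or $t''$ defers all members of $\cC$. At each multi-state, a rule from $\mathcal L$ plays a state in the earliest block that is present. Replacing $t$ by $t''$ leaves the order within each block unchanged, so it alters none of these rules. Thus $x(t'')=x(t)$.

Now let $L$ be any labeling that defers all members of $\cC$. For each trajectory, note the largest index of a block that it visits, and let $E_l$ be the event that the least of these $K$ indices is $l$. This event does not depend on $L$. On $E_l$, the state labeled $\min_p\Lambda_p$ lies in $B_l$. By the proof of Proposition \ref{paths}, the number of plays in each state is then determined by the trajectories and by the order that $L$ induces on $B_l$. Hence $x^L$ is a sum of $m$ vectors, of which the $l^{\rm th}$ depends only on the order within $B_l$.

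On $B_l$, the vectors $t'$ and $t''$ differ by a constant, and the order that $\fl{t''+u}$ induces on $B_l$ has period $1$ in $u$. So this order has the same distribution under $t'$ as under $t''$, and $x(t')=x(t'')$.
\end{proof}

\subsection{Recap}

The pieces are assembled below.

\medskip\noindent
{\bf Ladder Builder.}
\begin{enumerate}
\item Choose $\varepsilon$ and $\eta$ as in the proof that follows. Find an optimal vertex $x^*$ of Program 2.
\item Apply the Peeler to each bandit, and form the layers and the target $z^*$.
\item Solve $z(\tau)=z^*$ by Proposition \ref{solve}, and form $t$ by Proposition \ref{contest}.
\item Convert $t$ to $t'$ by Proposition \ref{blocks}, and convert $t'$ to a ladder by Proposition \ref{ladder}.
\item With the original data, solve Program 1 over the vectors that this ladder supports.
\end{enumerate}
If the program in Step 1 or Step 5 is infeasible, report that Program 1 is infeasible.

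\begin{proof}[Proof of Theorem \ref{main}(ii)]
In terms of the original data, let $\bar r=\max_{w,i}|r_w(i)|$ and $\Theta=\sum_k\|(I-q^k)^{-1}\|_\infty$. The number of plays is at most the total length of the trajectories, so $\|(I-Q^\delta)^{-1}\|_\infty\le\Theta$ for every $\delta$. The same bound holds after perturbation. With $Q=Q^\delta$,
\[
(I-Q)^{-1}-(I-(1-\varepsilon)Q)^{-1}=\varepsilon\,(I-(1-\varepsilon)Q)^{-1}Q\,(I-Q)^{-1}.
\]
The perturbation moves $\mu$ by at most $2K\varepsilon$ in the $\ell_1$ norm. One may therefore take $\eta=\varepsilon\bar r(\Theta^2+2K\Theta)$.

Suppose Program 1 is feasible. By part (i), $C_0$ is the value of a linear program over one ladder, so it has polynomial size. Applying (F1) to \eqref{short} gives a number $\Delta>0$ of polynomial size, depending only on the size of the input, such that every positive shortfall is at least $\Delta$. Choose $\varepsilon$ of polynomial size with $2\eta<\Delta$.

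The ladder found in Step 4 supports $x^*$ in the perturbed model. Its shortfall is at most $2\eta$, hence at most $0$, and Step 5 returns an optimal solution of Program 1. If Program 1 is infeasible, the procedure either stops in Step 1 or meets an infeasible program in Step 5. Each step takes polynomial time.
\end{proof}

The Ladder Builder relies on the ellipsoid method. It is not claimed to be strongly polynomial or to be fast in practice.

\section{Structural properties}

The ladder retains the price interpretation given in \cite{DFR}. By complementary slackness, each rule that it uses with positive probability is optimal, from $\hat s$, for the rewards $r_0+\sum_{w\ge1}y_wr_w$, where the $y_w$ are optimal multipliers for Program 1. Property (b) adds that one triangularization of each bandit serves to evaluate all of the rules.

The two bounds that define a ladder's steps cannot be lowered. This is shown by extending the two-constraint example of \cite{DFR}.

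\begin{prop}
For each $W\ge1$, there is a problem satisfying Hypothesis RN in which every optimal randomization over priority rules uses at least $W+1$ of them. If it uses exactly $W+1$, and if each labeling is obtained from its predecessor by moving one state forward or back, then some move is by $W$ places.
\end{prop}

\begin{proof}
Take $W+1$ bandits, with single states $0,\dots,W$. Each play causes termination. Let $r_w(i)$ equal $1$ if $i=w$ and $0$ otherwise, and let $C_w=1/(W+1)$ for $w\ge1$. A randomization is optimal if and only if it ranks each state first with probability $1/(W+1)$. At least $W+1$ labelings are therefore needed.

If exactly $W+1$ are used, they rank different states first. Each move must then begin or end at position $1$. Such a move leaves position $W+1$ untouched unless it is by $W$ places. If no move were that long, the state initially ranked last would never be ranked first.
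\end{proof}

\section{Relaxing finiteness}

Properties (a) and (b) make no reference to the number of states, and they survive when that number is infinite. Consider linear utility with countable sets $N_k$. Assume that each trajectory from $\hat s$ is finite with probability one, and that the sum $Y$ of $|r_w(i)|$, taken over all types and all entries of the $K$ trajectories, has finite expectation. This covers discounted bandits with bounded rewards, such as the Bayesian Bernoulli bandit. A labeling is now a total order on $N$, and all randomized history-remembering policies are allowed.

\begin{prop}
If the constraints can be met in this model, some optimal policy is an initial randomization over priority rules keyed to labelings $L_0,\dots,L_W$ that satisfy (a) and (b).
\end{prop}

\begin{proof}
Discard the states that cannot be reached from $\hat s$. Let $C_0$ be the supremum of the type-$0$ reward over the feasible policies. Let $N^1\subseteq N^2\subseteq\cdots$ be finite sets that contain the states of $\hat s$ and whose union is $N$. Treating each transition out of $N^M$ as termination yields a finite model that satisfies Hypothesis RN. This truncation changes each expected reward of any policy by at most
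\[
\eta_M=E\bigl[Y\cdot1\{\mbox{some trajectory leaves }N^M\}\bigr],
\]
and $\eta_M\to0$ by dominated convergence.

With lower bounds $C_w-\eta_M$, the truncated problem is feasible and has value at least $C_0-\eta_M$. Theorem \ref{main} supplies a ladder and optimal weights for it. Repeat the last labeling, if necessary, to obtain $W+1$ labelings. Extend each of them to $N$ by placing the omitted states last, in a common order. In the full model, the resulting randomization earns type-$w$ reward of at least $C_w-2\eta_M$ for $w=0,\dots,W$.

Pass to a subsequence along which the weights converge and along which, for each $j$ and each pair of states, the order of that pair in the $j^{\rm th}$ labeling is eventually constant. The limits are total orders $L_0,\dots,L_W$ that satisfy (b).

One total order is obtained from another by a demotion of at most $W$ places if and only if at most $W$ pairs are reversed and all of these pairs have the same state as their initially earlier member. A violation of (a) is thus witnessed by finitely many pairs, so (a) also holds in the limit.

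Finally, fix $K$ finite trajectories. On them, the $j^{\rm th}$ rule eventually acts exactly as does the rule keyed to $L_j$. By dominated convergence, the limiting randomization earns type-$w$ reward of at least $C_w$ for $w=0,\dots,W$.
\end{proof}

Two matters are left open. No polynomial algorithm is given here under Hypothesis RA or RS. Nor is anything claimed for exponential utility when the transition rates vary with the type of reward, which is the obstacle identified in \cite{DFR}.

\end{document}
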